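# Evaluating Quickest Changepoint Detectors without Changepoint Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing non-parametric estimators of a detector's average run length (ARL) and average detection delay (ADD) need the true changepoint of every test sequence. We show that these labels can be dispensed with, and we determine what is lost. We assume that the changepoint is independent of the pre-change process, and that a known bounded feature, the *anchor*, has conditional mean $-\delta$ before the change and $+\delta$ after it. The detector and all other dependence in the data are arbitrary.

Consider a finite horizon, covered by the data, that a fixed fraction of sequences pass unchanged. We prove that an expected loss of the alarm time and the changepoint is uniformly estimable from $N$ unlabeled sequences if and only if the loss is additive on true detections. The restricted ARL, the ADD and the false-alarm probability are estimable at rate $N^{-1/2}$. The variance and tail probabilities of the delay have no uniformly consistent estimator.

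We also find minimax errors up to constants. The labeled average delay can be reproduced without bias, with mean squared error of order $1/(N\delta^4)$ at every sequence length above $\delta^{-2}$. For false alarms of small probability $p$, the labeled accuracy is recovered once the follow-up exceeds a sharp multiple of $\log(1/p)$. Under further stated conditions, the levels of the anchor need not be known, and consistent estimation extends to sequence-specific baselines and mixing noise.

## 1 Introduction

A method can be improved only as far as its performance can be measured. In online quickest changepoint detection (QCD), the standard measures are the ARL, which is the mean time to a false alarm, and the ADD, which is the mean time from a change to its detection.

Miyagawa and Ebihara (2026) showed how to estimate both from sequences of finite and irregular length, using the estimator of Kaplan and Meier (1958). Their KM-ARL and KM-ADD allow arbitrary dependence in the data. They also require the changepoint of every sequence, and the authors note that unlabeled datasets are out of reach. This restriction is severe. The human-labeled part of their real dataset has 83 sequences, while the 51,326 sequences in their main experiment were labeled by another algorithm.

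Estimating the labels first does not remove the difficulty. A changepoint cannot be located exactly, and the resulting bias does not shrink as sequences are added. We therefore avoid deciding where any change occurred. Instead, we construct statistics whose expectations are those that the labels would have given. These work even when the change is too weak to be located in any single sequence.

Our contributions are as follows.

1. **A characterization.** Given an anchor, we identify exactly which losses can be evaluated without labels (Thm. 4.1). The classical QCD criteria all can. Among functions of the delay, only the affine ones can.
2. **Minimax estimators.** For a known anchor, we give label-free estimators of the run-length distribution and of the average delay, with matching lower bounds (Thms. 4.2 and 4.3).
3. **Weaker assumptions.** The levels of the anchor can be learned from unlabeled data if enough changes occur away from the ends of the sequences (Thm. 4.5). If every sequence contains a change, whose size is independent of the pre-change process, we can also allow sequence-specific baselines and mixing noise (Thm. 4.6).

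## 2 Related Work

The closest work is Miyagawa and Ebihara (2026), whose setting we adopt with the labels removed.

Classifiers can be evaluated without labels when several conditionally independent views are available (Dawid and Skene, 1979; Steinhardt and Liang, 2016) or when the label distribution is known (Donmez et al., 2010). Known label noise can be removed by signed reweighting (Natarajan et al., 2013). Richardson and Hughes (2000) correct the product-limit estimator for an imperfect diagnostic test. Our weights belong to this family, but we have a single stream and no noisy labels. The only separation available to us is between past and future.

For time series, Goswami et al. (2023) rank anomaly detectors by surrogate scores. Hore and Ramdas (2026) and Saha and Ramdas (2026) build confidence sets for an individual changepoint. To our knowledge, neither the characterization nor the minimax rates below have been obtained before.

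We borrow several standard devices. Writing the delay as a sum over frames goes back to Shiryaev (1963). Rounding bounded variables to bits is used, for example, by Agrawal and Goyal (2012). Our location functional is the binomial changepoint estimator of Hinkley and Hinkley (1970). The impossibility proof hides information in an unlearnable partition, following Robins and Ritov (1997).

## 3 Label-free ARL & ADD

**Definitions.** A sequence has frames $X_1,X_2,\dots$, with filtration $\mathcal F_t$. Its changepoint $\nu\in\{1,2,\dots,\infty\}$ is the first post-change index and has an unknown law. Given $\nu$, the frames before $\nu$ follow a no-change law $P_\infty$ that does not depend on $\nu$. Later frames are arbitrary.

This includes the model of Miyagawa and Ebihara (2026), in which frames are drawn from $g(\cdot\mid\text{past})$ before $\nu$ and from $f(\cdot\mid\text{past})$ afterwards. All our lower bounds hold within that smaller model.

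We observe $N$ independent copies of the sequence, truncated at fixed lengths $T_1,\dots,T_N$. The changepoints $\nu_i$ are not observed. A detector is a stopping time $\tau$. For a horizon $H$, put $\vartheta=\tau\wedge H$ and

$$
\mu_H=\mathbb E_\infty[\vartheta],\qquad M_H=\mathbb E[\vartheta-\nu\mid\vartheta\ge\nu],\qquad \mathrm{PFA}_H=P(\tau<\nu\wedge H).
$$

These are the restricted ARL, ADD and probability of false alarm. We write $\|\cdot\|_2$ for the $L^2$ norm. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

**Anchors.** Some assumption is necessary, because any law of the unlabeled data is also the law of a model with no change. Let $\sigma_t(k)=+1$ for $t\ge k$ and $\sigma_t(k)=-1$ for $t<k$. An *$\varepsilon$-anchor of strength* $\delta\in(0,\frac12]$ is a known $\mathcal F_t$-measurable feature $Z_t\in[-1,1]$ with

$$
\big|\mathbb E[Z_t\mid\mathcal F_{t-1},\nu]-\delta\,\sigma_t(\nu)\big|\le\varepsilon\delta,\qquad 0\le\varepsilon\le\tfrac12 .
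$$

The anchor is *exact* if $\varepsilon=0$.

If a feature $\psi_t\in[0,1]$ has conditional mean $a$ before the change and $b\ne a$ after it, then

$$
Z_t=\operatorname{sign}(b-a)\Big(\psi_t-\frac{a+b}2\Big) \tag{1}
$$

is an exact anchor with $\delta=|b-a|/2$. This covers i.i.d. segments and mean shifts in bounded martingale noise. It constrains one conditional moment, and the detector may use everything else.

**Conventional estimators.** KM-ARL censors sequence $i$ at $\nu_i\wedge T_i$, and KM-ADD starts its clock at $\nu_i$. Substituting estimated labels is inconsistent in general, even when they are unbiased. For example, if $\vartheta=\nu-1$, then $(\vartheta-\nu+1)^+$ is zero, but its plug-in version has positive mean.

**Key ideas.** We first round the anchor to a random bit $B_t\in\{\pm1\}$ with conditional mean $Z_t$. For an exact anchor, the bits after any stopping time are then independent with means $\delta\sigma_t(\nu)$, given $\nu$ and the past (Lem. A.1). This holds however dependent the frames are. Hence the future can tell us, without selection bias, whether the past was pre-change.

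**Label-free ARL.** Let $P_L$ and $Q_L$ be the laws of $L$ independent bits with means $-\delta$ and $+\delta$. For a parameter $p\in(0,1]$, define

$$
r_L=\frac{P_L-Q_L}{pP_L+Q_L},\qquad I_p(L)=\sum_{x\in\{\pm1\}^L}\frac{(P_L(x)-Q_L(x))^2}{pP_L(x)+Q_L(x)},
$$

with $r_0=0$ and $I_p(0)=0$. At time $t$, sequence $i$ has $L=(T_i-t)^+$ bits left. Give it the weight

$$
V_{i,t}=r_L(B_{i,t+1},\dots,B_{i,T_i})-\mathbb E_{Q_L}[r_L].
$$

This weight has mean zero if the change has already happened, so it can replace the unobserved at-risk indicator. We estimate $P_\infty(\tau\le t)$ and $\mu_H$ by

$$
\hat F(t)=\frac{\sum_i\mathbf 1\{\tau_i\le t\}V_{i,t}}{\sum_iV_{i,t}},\qquad \hat\mu_H=H-\sum_{t<H}\hat F(t). \tag{2}
$$

The ratio is clipped to $[0,p]$, and is set to zero if its denominator is not positive.

**Label-free ADD.** For a two-sided sequence of bits $w$, let $S$ satisfy $S(k)-S(k-1)=w_k$. Define $\operatorname{loc}(w)$ as one plus the midpoint of the smallest and largest minimizers of $S$.

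Take a sequence of length $T$ and an index $0\le s\le T$. Keep the bits $B_{s+1},\dots,B_T$. Fill all positions $t\le s$ with simulated bits of mean $-\delta$, and all positions $t>T$ with simulated bits of mean $+\delta$. Let $\hat\nu_s$ be $\operatorname{loc}$ of this *padded* sequence.

For an exact anchor, padding makes the estimation error symmetric, so $\hat\nu_s$ is unbiased for

$$
\nu_s=\min\{\max(\nu,s+1),\,T+1\}.
$$

The number of post-change frames up to the alarm is

$$
D=(\tau\wedge T-\nu+1)^+=\nu_{\tau\wedge T}-\nu_0 .
$$

We estimate it by

$$
\hat D=\begin{cases}\hat\nu_{\tau\wedge T}-\hat\nu_0,& T\ge\delta^{-2},\\[2pt] \sum_{t\le\tau\wedge T}\tfrac12(1+Z_t/\delta),& T<\delta^{-2}.\end{cases} \tag{3}
$$

## 4 Error Analysis

All proofs are in App. A. Throughout, $\gamma\in(0,\frac12]$.

**Which metrics survive.** Consider a loss $\ell(s,k)$, for $1\le s\le H$ and $1\le k\le H+1$, and the metric

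$$
\mathcal L=\mathbb E\,\ell\big(\vartheta,\nu\wedge(H+1)\big).
$$

Call $\ell$ *additive* if $\ell(s,k)=u(s)+v(k)$ whenever $k\le s$, for some functions $u$ and $v$. Its values on false alarms are unrestricted.

**Theorem 4.1 (Characterization).** *Consider models with an $\varepsilon$-anchor of strength $\delta$ and $P(\nu>H+1)\ge\gamma$.*

*(a) Let $\ell$ be additive and let all $T_i\ge H+1$. Then $\mathcal L$ and $\mu_H$ have label-free estimators with root mean squared error at most $C(N^{-1/2}+\varepsilon)$, for every model and every detector. Here $C$ depends only on $\ell,H,\delta,\gamma$.*

*(b) If $\ell$ is not additive, there are $k<k'\le s<s'\le H$ with*

$$
\Gamma=\ell(s,k)-\ell(s',k)-\ell(s,k')+\ell(s',k')\ne0 .
$$

*For any such indices, there is a detector for which every label-free estimator of $\mathcal L$ has worst-case mean absolute error at least*

$$
\tfrac1{16}(1-\delta^2)^{k'-k}\,|\Gamma| .
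$$

*This holds with $\varepsilon=0$, for every $N$ and all lengths.*

The metric $\mathrm{PFA}_H$ has an additive loss, and $M_H$ is a ratio of two such metrics. A function of the delay $\vartheta-\nu$ is additive only if it is affine. Part (b) therefore rules out the variance of the delay, its tail probabilities, hit rates within a tolerance window, and exponential delay penalties.

In particular, KM-ADD integrates a survival curve of delays that cannot be estimated without labels. The full area under that curve can be.

**The price of labels for the ARL.**

**Theorem 4.2 (Minimax error for false alarms).** *Fix $t\ge1$ and $p\in(0,1]$. Consider models with an exact anchor of strength $\delta$ and $P(\nu>\max_iT_i)\ge\gamma$, and detectors with $P_\infty(\tau\le t)\le p$. Put*

$$
J=\sum_{i=1}^N I_p\big((T_i-t)^+\big).
$$

*The minimax mean squared error $R$ for estimating $P_\infty(\tau\le t)$ without labels satisfies*

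$$
c\min\Big\{p^2,\frac1J\Big\}\le R\le\min\Big\{p^2,\frac{24}{\gamma^2J}\Big\}.
$$

*The estimator $\hat F(t)$ attains the upper bound. Moreover, $I_1(L)\asymp\min(1,L\delta^2)$. If $\delta$ is fixed, $p\to0$ and $L\sim x\log(1/p)/K$, where $K=\delta\log\frac{1+\delta}{1-\delta}$, then*

$$
pI_p(L)\to\begin{cases}1,&x>1,\\0,&x<1.\end{cases}
$$

Summing the root errors over $t<H$ bounds the error of $\hat\mu_H$. If few sequences stay unchanged to their end, they may be truncated before the theorem is applied.

With labels and fixed $\gamma$, the mean squared error is of order $p/N$ once $Np\ge1$. An unlabeled sequence with $L$ frames of follow-up is thus worth about $pI_p(L)$ labeled ones. For rare false alarms, this value jumps from zero to one at $L=\log(1/p)/K$. Since $K$ is the Kullback–Leibler divergence between the two bit laws, the threshold has the form of Lorden's (1971) optimal delay. One optimal detection delay of follow-up on the anchor bits replaces the label.

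**The price of labels for the ADD.** Here we compare directly with $\bar D=N^{-1}\sum_iD_i$, the number that a labeled evaluation would report.

**Theorem 4.3 (Minimax error for the delay).** *Let all $T_i\le T$ and put $\Lambda=\min(T,\delta^{-2})$.*

*(a) With an $\varepsilon$-anchor of strength $\delta$, for every detector and every law of $\nu$,*

$$
|\mathbb E[\hat D_i-D_i]|\le C\varepsilon\Lambda,\qquad \mathbb E(\hat D_i-D_i)^2\le C\Lambda/\delta^2 .
$$

*In particular, $\hat D_i$ is unbiased when the anchor is exact.*

*(b) If the anchor is exact and all $T_i=T$, the minimax mean squared error for estimating $\bar D$ without labels is of order*

$$
\min\Big\{T^2,\ \frac{\Lambda}{N\delta^2}\Big\}.
$$

*It is attained by the average of the $\hat D_i$, clipped to $[0,T]$. The lower bound holds for i.i.d. bit-valued frames and for every detector that never alarms before frame $\lceil\Lambda\rceil$.*

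For $T\ge\delta^{-2}$, the root error is $\delta^{-2}N^{-1/2}$, independently of $T$. The scale $\delta^{-2}$ is the uncertainty in a single changepoint, and it averages out like ordinary noise. This extends to the conditional ADD.

**Corollary 4.4.** *Let the anchor be exact and all $T_i\ge H+1$. Suppose $P(\nu>H+1)\ge\gamma$ and $P(\nu\le\vartheta)\ge\gamma$, and put $D=(\vartheta-\nu+1)^+$. For $\beta\in(0,1)$ and $N\ge C/(\beta\delta^2)$, a label-free estimator satisfies*

$$
|\hat M_H-M_H|\le C\,\frac{\delta^{-2}+\delta^{-1}\|D\|_2}{\sqrt{\beta N}}
$$

*with probability at least $1-\beta$. Here $C$ depends only on $\gamma$.*

**Unknown levels.** Suppose we know only that $\psi_t\in[0,1]$ has conditional means $a$ and $b$, with $\delta=|b-a|/2>0$. Let the length be $T\ge4m$. Let $Y_1,Y_2$ be the averages of $\psi_t$ over the first two blocks of $m$ frames, and $Y_3,Y_4$ the averages over the last two. With $\langle\cdot\rangle$ denoting the average over sequences, set

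$$
\hat a=\frac{\langle Y_1(Y_4-Y_2)\rangle}{\langle Y_4-Y_2\rangle},\qquad \hat b=\frac{\langle Y_4(Y_3-Y_1)\rangle}{\langle Y_3-Y_1\rangle},
$$

both clipped to $[0,1]$.

**Theorem 4.5 (Label-free calibration).** *Suppose $P(2m<\nu\le T-2m+1)\ge\gamma$. Put $\omega=(\delta^2m)^{-1/2}+(\delta^2m)^{-1}$, and let $N\ge C(1+\omega)^2/(\beta\gamma^2)$. With probability at least $1-\beta$, substituting $\hat a,\hat b$ in (1) gives an $\varepsilon$-anchor for independent sequences. Its strength is between $\delta/2$ and $2\delta$, and*

$$
\varepsilon\le\frac{C\omega}{\gamma\sqrt{\beta N}} .
$$

Four frames per sequence are thus enough to identify the levels. To use the estimates, calibrate on each half of the dataset and evaluate on the other half. Thm. 4.1(a) then keeps its $N^{-1/2}$ rate, in probability. If $m$ is at least a constant multiple of $\Lambda$, then $\Lambda\omega=O(\delta^{-2})$, and Thm. 4.3(a) still gives an error of order $\delta^{-2}N^{-1/2}$.

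**Heterogeneous sequences and dependent noise.** When every sequence contains a change, no calibration is needed, and the anchor condition can be weakened. Write

$$
\psi_t=a+\Delta\,\mathbf 1\{t\ge\nu\}+e_t\in[0,1],
$$

where the baseline $a$ and the shift $\Delta$ are unknown bounded random variables that vary between sequences.

**Theorem 4.6.** *Let all lengths equal $T$, and let $H<H'<T$. Assume:*

1. *$\nu$, $\Delta$ and the no-change process are mutually independent, and the frames agree with that process before $\nu$.*
2. *$\mathbb Ee_t=0$ for all $t$, and $\mathbb E\big|\mathbb E[e_t\mid\mathcal F_H,\nu,\Delta]\big|\le\alpha$ for $t\in\{H',T\}$.*
3. *$1<\nu\le T$ almost surely, $P(\nu>H')\ge\gamma$, and $|\mathbb E\Delta|\ge\delta$.*

*Then $\mu_H$, and $\mathcal L$ for every additive $\ell$, have label-free estimators with root mean squared error at most $C(N^{-1/2}+\alpha)$. Here $C$ depends only on $\ell,H,\delta,\gamma$.*

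The baseline may be correlated with the detector's behavior in any way. If $\alpha$ decays geometrically in $H'-H$, a gap of order $\log N$ gives the rate $N^{-1/2}$.

## 5 Discussion, Limitations, and Future Work

**Choice of anchor.** The feature must be supplied, and the rates depend on its strength. Thm. 4.2 is proved for an exact anchor with known $\delta$. We do not claim that the bounds in Cor. 4.4 and Thms. 4.5 and 4.6 are sharp.

**Scope of the impossibility result.** Thm. 4.1(b) uses the freedom of arbitrary conditional densities. In a narrower model whose pre- and post-change laws can be learned, the delay distribution may be estimable.

**Data requirements.** Our estimators use frames recorded after the alarm, so they do not apply to logs that end at the alarm. They assume one change per sequence and do not extrapolate beyond the observed lengths.

**Experiments.** This paper is theoretical. We have not optimized the constants or tested the estimators on real data.

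## Appendix A: Proofs

We use Le Cam's two-point method (Tsybakov, 2009, Ch. 2). Suppose two laws of the data have targets at distance $d$. Then every estimator has worst-case mean absolute error at least $\frac d2(1-\mathrm{TV})$. If their $\chi^2$ divergence is at most $e-1$, the worst-case mean squared error is at least $cd^2$.

For the bit laws, $\sum\sqrt{P_LQ_L}=(1-\delta^2)^{L/2}$. By Cauchy–Schwarz,

$$
\sum\min(P_L,Q_L)\ge\tfrac12(1-\delta^2)^L. \tag{4}
$$

Since $(x-y)^2/(x+y)$ lies between $(\sqrt x-\sqrt y)^2$ and twice that value, we also have

$$
2\big(1-(1-\delta^2)^{L/2}\big)\le I_1(L)\le4\big(1-(1-\delta^2)^{L/2}\big)\le4L\delta^2. \tag{5}
$$

### A.1 Two lemmas

**Lemma A.1 (Rounding).** *Let $\rho$ be a bounded stopping time, and condition on $\nu$ and the history up to $\rho$. The bits after $\rho$ can be coupled to lie coordinatewise between two sequences of independent bits, with means $\delta\sigma_t(\nu)-\varepsilon\delta$ and $\delta\sigma_t(\nu)+\varepsilon\delta$. For $\varepsilon=0$, they are independent with means $\delta\sigma_t(\nu)$.*

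*Proof.* Let $\mathcal G_t$ contain $\nu$, the frames, and all auxiliary randomness up to time $t$. That randomness does not affect later frames, so

$$
q_t:=P(B_t=1\mid\mathcal G_{t-1})=\tfrac12\big(1+\mathbb E[Z_t\mid\mathcal F_{t-1},\nu]\big).
$$

Draw $U_t$ uniformly from $[0,q_t]$ if $B_t=1$, and from $(q_t,1]$ otherwise. Then $U_t$ is uniform given $\mathcal G_{t-1}$. Hence $U_{\rho+1},U_{\rho+2},\dots$ are i.i.d. uniform given $\mathcal G_\rho$. Thresholding them at $\frac12(1+\delta\sigma_t(\nu)\pm\varepsilon\delta)$ gives the two sequences. ∎

**Lemma A.2 (Location).** *The functional $\operatorname{loc}$ is non-increasing in each bit. Suppose $(w_t)_{t\in\mathbb Z}$ are independent with means $\delta\sigma_t(k)+h$, where $|h|\le\delta/2$. Then*

$$
\|\operatorname{loc}(w)-k\|_2\le16\,\delta^{-2},\qquad|\mathbb E\operatorname{loc}(w)-k|\le C|h|\,\delta^{-3}.
$$

*Proof.* Raising a bit adds a non-decreasing function to $S$. This cannot increase its smallest or its largest minimizer, which proves the first claim.

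Seen from $k-1$, the two sides of $S$ are independent simple random walks with drifts $\delta+h$ and $\delta-h$. For such a walk $W_j$ with drift $d>0$, the process $\big(\frac{1-d}{1+d}\big)^{W_j/2}$ is a supermartingale with mean $(1-d^2)^{j/2}$. By the maximal inequality,

$$
P\big(S(j)\le S(k-1)\text{ for some }|j-k+1|\ge x\big)\le2e^{-\delta^2x/8}. \tag{6}
$$

This also bounds $P(|\operatorname{loc}(w)-k|\ge x)$. Integrating gives the $L^2$ bound.

For $h=0$ the two sides have the same law, so $\mathbb E\operatorname{loc}(w)=k$. For general $h$, put $R_j=\lceil2^j\delta^{-2}\rceil$, $j\ge0$. Let $A_j$ be $\operatorname{loc}$ computed with the minimization restricted to distance $R_j$ from $k-1$, and put $A_{-1}=k$. Then

$$
\operatorname{loc}(w)-k=\sum_{j\ge0}(A_j-A_{j-1}).
$$

The $j$-th term depends on $2R_j$ bits and is at most $2R_j$ in absolute value. For $j\ge1$, it vanishes outside the event in (6) with $x=R_{j-1}$. Its $L^2$ norm is therefore at most $CR_je^{-c2^j}$, uniformly in $h$.

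Each bit has Fisher information at most $16/7$ about $h$, because its mean lies in $[-\frac34,\frac34]$. Cauchy–Schwarz with the score gives

$$
\Big|\frac{d}{dh}\,\mathbb E[A_j-A_{j-1}]\Big|\le CR_j^{3/2}e^{-c2^j}.
$$

These bounds sum to at most $C\delta^{-3}$. Integrating from $0$ to $h$ finishes the proof. ∎

### A.2 Proof of Theorem 4.1

**(a)** Put $\kappa=\nu\wedge(H+1)$, $v(H+1)=0$, and $\ell'(s,k)=\ell(s,k)-u(s)-v(k)$. Then $\ell'(s,k)=0$ for $k\le s$. For $s<k$, the event $\{\vartheta=s\}$ depends only on pre-change frames when $\kappa=k$. Hence

$$
\mathcal L=\mathbb Eu(\vartheta)+\mathbb Ev(\kappa)+\sum_{s<k}\ell'(s,k)\,P_\infty(\vartheta=s)\,P(\kappa=k). \tag{7}
$$

The first term is the mean of an observed variable. It remains to estimate the law of $\kappa$ and the no-change law of $\vartheta$.

For the first, the anchor condition gives

$$
P(\nu\le t)=\tfrac12\,\mathbb E[1+Z_t/\delta]+O(\varepsilon).
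$$

For the second, put $W=\frac12(1-Z_{H+1}/\delta)$. For any $\mathcal F_H$-measurable $\varphi\in[0,1]$,

$$
\mathbb E[\varphi W]=P(\nu>H+1)\,\mathbb E_\infty\varphi+O(\varepsilon).
$$

Apply this with $\varphi=\mathbf 1\{\vartheta=s\}$ and with $\varphi=1$. Estimate $P_\infty(\vartheta=s)$ by the ratio of the two sample means, clipped to $[0,1]$.

We may assume $\varepsilon\le\gamma/2$, since otherwise the claim is trivial. By Chebyshev's inequality, the denominator is at least $\gamma/2$ except with probability $O(1/N)$. The ratio therefore has root mean squared error $O(N^{-1/2}+\varepsilon)$. Substituting the clipped estimates in (7) and in $\mu_H=\sum_ssP_\infty(\vartheta=s)$ proves (a).

**(b)** If every $\Gamma$ vanishes, then $\ell(s+1,k)-\ell(s,k)$ is the same for all $k\le s$. Calling it $u(s+1)-u(s)$ shows that $\ell$ is additive. So a non-additive loss has some $\Gamma\ne0$.

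Fix such indices. Let $\nu$ equal $k$, $k'$ or $\infty$ with probabilities $\frac14,\frac14,\frac12$. Each frame consists of an anchor bit $B_t$, an integer tag, and an alarm flag. The detector stops at the first raised flag. The anchor bit is drawn independently of the past, with mean $\delta\sigma_t(\nu)$.

Choose a set $\mathcal A\subset\{1,\dots,2n\}$ of size $n$ and a sign $\zeta\in\{\pm1\}$. The tag of frame $k$ is uniform on $\mathcal A$ if that frame is post-change, and uniform on its complement otherwise. All other tags are constant.

Write $P=P_{k'-k}$, $Q=Q_{k'-k}$, $O=\min(P,Q)$ and $x=(B_k,\dots,B_{k'-1})$. Pre-change frames never raise the flag. A post-change frame raises it surely at time $s'$, and never at times other than $s$ and $s'$. At time $s$, it raises the flag with probability

$$
\tfrac12\Big(1+\zeta\frac{O(x)}{Q(x)}\Big)\ \text{ if the tag lies in }\mathcal A,\qquad\tfrac12\Big(1-\zeta\frac{O(x)}{P(x)}\Big)\ \text{ otherwise.}
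$$

These are valid kernels $g$ and $f$, and they depend only on the observed past.

First ignore the tags. The joint probability of $x$ and a flag at time $s$ is

$$
\tfrac18(Q+\zeta O)(x)+\tfrac18(P-\zeta O)(x),
$$

which does not depend on $\zeta$. Given $\nu<\infty$, the other bits are independent of $x$, the flags and $\nu$. The case $\nu=\infty$ does not involve $\zeta$. So the law of the data without tags is the same for both signs.

Now draw $\mathcal A$ uniformly at random. Given the changepoints, bits and flags, the $N$ tags are distinct with probability at least $1-N^2/n$. On that event, by symmetry, they form a uniformly random tuple of distinct integers. Thus the two averaged laws of the full dataset are at total variation distance $O(N^2/n)$.

On the other hand, with $|O|=\sum_xO(x)$,

$$
P(\vartheta=s\mid\nu=k)=\tfrac12(1+\zeta|O|),\qquad P(\vartheta=s\mid\nu=k')=\tfrac12(1-\zeta|O|).
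$$

So $\mathcal L$ does not depend on $\mathcal A$, and its two values differ by $|O|\,|\Gamma|/4$. Apply the two-point bound, let $n\to\infty$, and use (4). ∎

### A.3 Proof of Theorem 4.2

**Upper bound.** We prove it with $\mathbf 1\{\tau\le t\}$ replaced by any $\mathcal F_t$-measurable $\varphi\in[0,1]$ with $\theta:=\mathbb E_\infty\varphi\le p$. The bound $p^2$ follows from clipping, so assume $J>0$.

Fix a sequence with $L\ge1$ remaining bits, and drop the indices. Since $I=p\,\mathbb E_Pr^2+\mathbb E_Qr^2$,

$$
\mathbb E_QV=0,\qquad\mathbb E_PV=I,\qquad\mathbb E_QV^2\le I,\qquad\mathbb E_PV^2\le2I/p .
$$

By Lem. A.1, the law of $V$ given $(\mathcal F_t,\nu)$ depends only on $\nu$. If $\nu\le t$, the remaining bits have law $Q$. In general, their law lies stochastically between $P$ and $Q$.

The weight $V$ is increasing in $P/Q$, and hence decreasing in each bit. So its conditional mean is non-negative. Treating its positive and negative parts separately shows that its conditional second moment is at most $\mathbb E_PV^2+\mathbb E_QV^2\le3I/p$. In particular, $\mathbb EV\ge\gamma I$ and $\mathbb EV^2\le3I/p$.

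Given any $\nu>t$, the variable $\varphi$ has mean $\theta$ and variance at most $p$. Given any $\nu\le t$, the weight has conditional mean zero and second moment at most $I$. Hence

$$
\mathbb E[(\varphi-\theta)V]=0,\qquad\mathbb E[(\varphi-\theta)^2V^2]\le3I .
$$

By Chebyshev's inequality, $\sum_iV_i<\gamma J/2$ has probability at most $12/(p\gamma^2J)$. On that event the squared error is at most $p^2$. Otherwise the error is at most $2\,|\sum_i(\varphi_i-\theta)V_i|/(\gamma J)$. The mean squared error is therefore at most

$$
\frac{12p}{\gamma^2J}+\frac{12}{\gamma^2J}\le\frac{24}{\gamma^2J}.
$$

**Lower bound.** Let $\nu$ equal $t$ or $\infty$ with equal probability. Frames are independent given $\nu$, and consist of an anchor bit and an alarm flag. The flag can be raised only at time $t$, and only when $B_t=1$. For $0\le h\le p/16$, let it be raised with total probability $p/8+h$ before the change and $1/8-h$ after it. This is possible because $P(B_t=1)\ge\frac14$ in both regimes. The target is $p/8+h$.

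Compare $h$ with $0$ for a sequence with $L$ bits after $t$. On the event that the flag is raised, the mass function of those bits is

$$
\tfrac1{16}(pP_L+Q_L)+\tfrac h2(P_L-Q_L).
$$

On the event that $B_t=1$ without a flag, it is at least $\frac1{16}(P_L+Q_L)$ at $h=0$, and it changes by $-\frac h2(P_L-Q_L)$. Nothing else depends on $h$. The $\chi^2$ divergence is thus at most

$$
4h^2I_p(L)+4h^2I_1(L)\le8h^2I_p(L).
$$

Sequences with $T_i\le t$ contribute nothing. For the whole dataset, $1+\chi^2\le e^{8h^2J}$. Take $h=\min\{p/16,\,1/(4\sqrt J)\}$ and apply the two-point bound.

**Size of $I_p$.** The claim for $p=1$ follows from (5). In general, expanding the square gives

$$
pI_p(L)=\mathbb E_{P_L}\Big[\frac{p\,P_L/Q_L}{1+p\,P_L/Q_L}\Big]+O(p).
$$

Under $P_L$, the law of large numbers gives $L^{-1}\log(P_L/Q_L)\to K$. So $pP_L/Q_L$ tends in probability to $\infty$ if $x>1$ and to $0$ if $x<1$. ∎

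### A.4 Proof of Theorem 4.3

**(a)** Consider one sequence, and write $T$ for its length. First let $T\ge\delta^{-2}$, and let $\rho$ be $0$ or $\tau\wedge T$. Condition on $\nu$ and the history up to $\rho$, which fixes $\nu_\rho$.

By Lem. A.1, the padded sequence can be coupled to lie between two independent sequences with means $\delta\sigma_t(\nu_\rho)\pm\varepsilon\delta$. By the monotonicity and the bounds in Lem. A.2,

$$
|\mathbb E[\hat\nu_\rho-\nu_\rho]|\le C\varepsilon\delta^{-2},\qquad\|\hat\nu_\rho-\nu_\rho\|_2\le C\delta^{-2}.
$$

Subtracting the two choices of $\rho$ proves the claim.

Now let $T<\delta^{-2}$. Then

$$
\hat D-D=\sum_{t\le T}\mathbf 1\{\tau\ge t\}\,\frac{Z_t-\delta\sigma_t(\nu)}{2\delta}.
$$

Since $\{\tau\ge t\}\in\mathcal F_{t-1}$, this is a martingale with variance at most $T/(4\delta^2)$, plus a drift bounded by $\varepsilon T/2$. Both claims follow.

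**(b)** The upper bound follows from (a), independence across sequences, and clipping.

For the lower bound, put $s=\lceil\Lambda\rceil\le T$. Let the frames be the bits themselves, and let $\nu$ be uniform on $\{1,s+1\}$. The detector does not alarm before frame $s$, so

$$
D_i=\tau_i\wedge T-s\,\mathbf 1\{\nu_i=s+1\}.
$$

Given the data, the $\nu_i$ are independent. By (4), the Bayes risk for $\bar D$ is

$$
\frac{s^2}{2N}\sum\frac{P_sQ_s}{P_s+Q_s}\ \ge\ \frac{s^2}{8N}(1-\delta^2)^s\ \ge\ \frac{s^2}{40N}. \tag{8}
$$

The last step uses $s\le\delta^{-2}+1$ and $\delta\le\frac12$. This settles the case $T\ge\delta^{-2}$.

If $T<\delta^{-2}$, then $s=T$. Compare the two models $P(\nu=1)=\frac12\pm\eta$, where

$$
\eta=\min\Big\{\frac14,\ \frac1{8\delta\sqrt{NT}}\Big\}.
$$

By (5), their $\chi^2$ divergence per sequence is at most $16\eta^2I_1(T)\le1/N$. Their values of $\mathbb ED$ differ by $2\eta T$. Every estimator of $\mathbb ED$ thus has worst-case root error at least $c\eta T$.

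Let $R^{1/2}$ be the minimax root error for $\bar D$. Since $\|\bar D-\mathbb ED\|_2\le T/(2\sqrt N)$, inequality (8) gives

$$
c\eta T\le R^{1/2}+\frac T{2\sqrt N}\le(1+\sqrt{10})\,R^{1/2}.
$$

This is the required bound. ∎

### A.5 Proof of Corollary 4.4

We have $M_H=\mathbb ED/q-1$, where $q=P(\nu\le\vartheta)$. By Thm. 4.3(a), applied at length $H$, the average of the $\hat D_i$ estimates $\mathbb ED$ with root error at most $C(\|D\|_2+\delta^{-2})/\sqrt N$.

Put $\Pi(t)=P(\nu\le t)$. As in (7), $q=\mathbb E_\infty\Pi(\vartheta)$. On half of the data, estimate $\Pi(t)$ by the clipped average $\hat\Pi(t)$ of $\frac12(1+Z_t/\delta)$. Its root error is at most $C/(\delta\sqrt N)$ for each $t$. By Minkowski's inequality, the same bound holds for $\mathbb E_\infty\hat\Pi(\vartheta)-q$.

On the other half, truncated at length $H+1$, apply the upper bound of App. A.3 with $\varphi=\hat\Pi(\vartheta)$, $t=H$ and $p=1$. Since $I_1(1)=2\delta^2$, the resulting $\hat q$ has root error at most $C/(\gamma\delta\sqrt N)$.

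Apply Chebyshev's inequality to both estimates. The condition on $N$ ensures $\hat q\ge\gamma/2$ on the resulting event. Taking the ratio gives the claim. ∎

### A.6 Proof of Theorem 4.5

Put $d=b-a$ and write $Y_j=a+d\rho_j+e_j$, where $\rho_j$ is the fraction of post-change frames in block $j$. Given $\nu$ and all earlier frames, $e_j$ has mean zero and second moment at most $1/(4m)$.

A block with a post-change frame is followed only by post-change blocks. Therefore

$$
\rho_1(\rho_4-\rho_2)=0,\qquad(1-\rho_4)(\rho_3-\rho_1)=0 .
$$

Consider $(Y_1-a)(Y_4-Y_2)$ and $(Y_4-b)(Y_3-Y_1)$. In each product the terms of order $d^2$ cancel, and the remaining terms have mean zero. Each product has $L^2$ norm at most $2|d|/\sqrt m+1/m\le4\delta^2\omega$.

The denominators $Y_4-Y_2$ and $Y_3-Y_1$ have means of absolute value at least $2\gamma\delta$, and standard deviations at most $2\delta+m^{-1/2}$.

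Apply Chebyshev's inequality to these four averages. With probability at least $1-\beta$, both denominators have absolute value at least $\gamma\delta$, and

$$
|\hat a-a|+|\hat b-b|\le\frac{C\delta\omega}{\gamma\sqrt{\beta N}} .
$$

For a large enough constant in the condition on $N$, the right side is at most $\delta/4$. The sign of $\hat b-\hat a$ is then correct, and $\hat\delta=|\hat b-\hat a|/2$ lies between $\delta/2$ and $2\delta$. The conditional mean of the estimated anchor differs from $\hat\delta\sigma_t(\nu)$ by at most $\max(|\hat a-a|,|\hat b-b|)$. Dividing by $\hat\delta$ gives the bound on $\varepsilon$. ∎

### A.7 Proof of Theorem 4.6

Identity (7) remains valid, so it suffices to estimate the law of $\nu$ and the no-change law of $\vartheta$.

Since $\mathbb E\psi_t=\mathbb Ea+\mathbb E\Delta\cdot P(\nu\le t)$ and $1<\nu\le T$,

$$
P(\nu\le t)=\frac{\mathbb E[\psi_t-\psi_1]}{\mathbb E[\psi_T-\psi_1]} .
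$$

The denominator has absolute value at least $\delta$.

Next put

$$
W=\psi_T-\psi_{H'}=\Delta\,\mathbf 1\{\nu>H'\}+e_T-e_{H'},
$$

in which the baseline has cancelled. Let $\varphi\in[0,1]$ be $\mathcal F_H$-measurable. On $\{\nu>H'\}$, it is a function of the no-change process, which is independent of $(\nu,\Delta)$. Hence

$$
\big|\mathbb E[\varphi W]-\mathbb E_\infty\varphi\cdot\mathbb EW\big|\le2\alpha,\qquad|\mathbb EW|=|\mathbb E\Delta|\,P(\nu>H')\ge\gamma\delta .
$$

Estimate both ratios by clipped ratios of sample means, and conclude as in App. A.2. ∎
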